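# How many conditional moments determine the Black–Scholes price of a European call?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric bounds confine an option price to an interval by using moments in place of a model. We determine how much moment information it takes to make this interval short. The life of a European call is divided into periods. In each period, finitely many conditional moments of the gross return are known to have their Black–Scholes values, and returns are otherwise only assumed to be nonnegative. For a fixed spot price, strike and total variance $T$, we prove that the least total number of moments giving an interval of width at most $\varepsilon$ is asymptotic, as $\varepsilon\to0$, to
$$\Big(\frac{1}{\log^2(1+\sqrt2)}+\kappa T\Big)\log^2\frac1\varepsilon ,$$
where $\kappa\approx1.213$ is an explicit constant. The least number of periods, when the orders of the moments are unrestricted, is asymptotic to $(6T/\pi^2)\log(1/\varepsilon)$. Deterministic schedules of dates and orders achieve each of these rates, and schedules that react to the price path do no better. Moments of order at most three leave a gap however many periods are used. An application to pathwise hedging is also given.

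## 1 Introduction

The bounds of Scarf [20] and Lo [18] give the largest expected payoff of a call that is compatible with a given mean and variance. Later work has asked what other moments contribute. Grundy [8] used a single moment of arbitrary order. Jansen, Haezendonck and Goovaerts [12] treated stop-loss premiums with up to four moments. Zuluaga, Peña and Du [23] derived third-order bounds for calls, and found that the third moment matters mainly near the money. For any finite number of moments, the bounds can be computed by semidefinite programming (see Bertsimas and Popescu [1], and Lasserre, Prieto-Rumeau and Zervos [15]).

The comparison of two and three moments in [23] is the first case of a broader question: *how much moment information is needed to pin down the price to a prescribed accuracy?* Consider the standard benchmark, in which the moments are those of the Black–Scholes model. If all the information concerns the price at maturity, then no amount is enough for high accuracy, because the lognormal distribution is not determined by its moments (Heyde [10]). Cristi, Russo and Zhang [5] give recent consequences of such indeterminacy in robust optimization.

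In this paper the information may be spread over the life of the option, in the form of conditional moments of successive returns. For Black–Scholes moments, we answer the question above up to a factor that tends to one. Accuracy $\varepsilon$ costs a constant times $\log^2(1/\varepsilon)$ moments, and we find the constant (Theorem 2). It is the sum of two terms. One is the cost of resolving the kink in the payoff. The other is the cost of ruling out a sudden fall of the price to nearly zero. We also find the least number of dates (Theorem 3). Finally, third-order information, the case studied in [23], is the last for which no number of dates closes the gap (Theorem 1).

Multiperiod semiparametric bounds with low-order information have been studied by de la Peña, Ibragimov and Jordan [6], Brown, Ibragimov and Walden [2], and Li and Prokhorov [17]. The work closest to ours, however, comes from numerical analysis. Kusuoka [14], and Lyons and Victoir [19], match a fixed number of moments at each step of a time grid that is refined towards maturity. They obtain errors that decay like a power of the number of steps. DeVore and Scherer [7], and Gui and Babuška [9], approximate the function $x^\alpha$ by piecewise polynomials with geometrically spaced knots and linearly varying degrees. They obtain root-exponential errors, with optimal mesh ratio $(\sqrt2-1)^2$. Our schedules borrow both of these ideas. The new ingredients are one-period estimates that have the exact exponential rate over *all* distributions with the given moments, and a matching lower bound for *all* schedules. As far as we know, neither the constant nor the order of growth in Theorem 2 was previously known.

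Our two main results are asymptotic in $\varepsilon$, and they take the moments to be known exactly. Returns need not be independent, and the lower bounds in these results use that freedom.

Section 2 states and interprets the results. Section 3 describes the schedules that achieve them. Most of the proofs are in the Appendix.

## 2 Multiperiod bounds on the payoff of a European call

Prices are discounted, the strike is \$1, and the current price of the asset is $\mu>0$. Time is measured in units of variance, so that the horizon $T>0$ is the squared volatility times the time to maturity. Both $\mu$ and $T$ are fixed throughout. The Black–Scholes gross return over a period of length $v$ is
$$R_v=\exp(\sqrt v\,Z-v/2),\qquad Z\text{ standard normal}.$$
We write $u_\tau(s,k)=\mathbb E(sR_\tau-k)^+$ for the Black–Scholes call price. We write $X\in\mathcal M(v,n)$ if $X\ge0$ and $\mathbb E X^i=\mathbb ER_v^i=e^{i(i-1)v/2}$ for $i=1,\dots,n$.

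A *schedule* $\sigma$ consists of dates $0=t_0<t_1<\dots<t_N=T$ and positive integers $n_1,\dots,n_N$, called the *orders*. The sharp upper bound that it yields is

$$(\overline P^\sigma)\qquad\begin{array}{rll}\overline p(\sigma)=&\sup&\mathbb E(S_N-1)^+\\ &\text{s.t.}&S_0=\mu,\quad S_j=S_{j-1}X_j,\\ &&\mathbb E(X_j^i\mid\mathcal F_{j-1})=e^{i(i-1)(t_j-t_{j-1})/2}\quad\text{for }i=1,\dots,n_j,\\ &&X_j\ge0\text{ is }\mathcal F_j\text{-measurable},\quad j=1,\dots,N.\end{array}$$

The supremum is over all filtered probability spaces and all returns $X_j$ that satisfy the constraints. We call these *feasible models*. The sharp lower bound $\underline p(\sigma)$ is the corresponding infimum. When $N=1$ and $n_1\le3$, these are the problems of [18, 23] with lognormal data. The Black–Scholes model is always feasible, so $\underline p(\sigma)\le u_T(\mu,1)\le\overline p(\sigma)$. The quantity of interest is the width
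$$w(\sigma)=\overline p(\sigma)-\underline p(\sigma).$$

We also allow *adaptive* schedules. In these, $t_j$ and $n_j$ are Borel functions of $(S_0,\dots,S_{j-1})$, and $T$ is reached within a bounded number of periods. Let $N(\sigma)$ and $M(\sigma)$ be the suprema, over all price paths, of the number of periods and of the total number of moments $\sum_j n_j$. Define
$$M^*(\varepsilon)=\inf\{M(\sigma):w(\sigma)\le\varepsilon\},\qquad N^*(\varepsilon)=\inf\{N(\sigma):w(\sigma)\le\varepsilon\},$$
where $\sigma$ ranges over all schedules, adaptive or not.

### 2.1 Bounds for a fixed order of moment information

We first consider adding dates while keeping the order fixed.

**Theorem 1** *There is $c=c(\mu,T)>0$ such that $w(\sigma)\ge c$ for every schedule whose orders are all at most three. The infimum of $w(\sigma)$ over deterministic schedules whose orders all equal four is zero.*

*Proof.* See the Appendix. □

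The first assertion is proved with models in which the asset can default. Their prices approach $(\mu-e^{-T})^+$, which is the value found in [23, Theorem 3] for degenerate third-order data with the same mean and variance. The second assertion is to be expected from Wesołowski's characterization of Brownian motion by four polynomial martingales [22].

### 2.2 Bounds for a given number of moments

We now let both the dates and the orders vary. The result involves the following quantities:
$$\omega=\log(1+\sqrt2),\qquad J(x)=-\int_0^x\log(1-e^{-y})\,dy,\qquad \kappa=\min_{x>0}\frac{2x}{J(x)^2}.\tag{1}$$
The function $J$ increases from $0$ to $\pi^2/6$. The minimum in (1) exists because the ratio tends to infinity at both ends. Numerically, it is attained near $x=0.54$, and $\kappa\approx1.213$, $\omega^{-2}\approx1.287$.

**Theorem 2** *For all $\mu>0$ and $T>0$,*
$$\lim_{\varepsilon\to0}\frac{M^*(\varepsilon)}{\log^2(1/\varepsilon)}=\frac1{\omega^2}+\kappa T .$$
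*The limit is the same if only deterministic schedules are allowed.*

*Proof.* Combine Propositions 2 and 3, as explained at the end of Section 3. □

Equivalently, the narrowest interval that can be obtained from $M$ moments has width
$$\exp\Big(-(1+o(1))\sqrt{M/(\omega^{-2}+\kappa T)}\Big).$$
The moneyness $\mu$ does not affect the limit. The term $\kappa T$ counts moments that are spread evenly over the life of the option. The term $\omega^{-2}$ counts moments that are concentrated just before maturity.

### 2.3 Bounds for a given number of dates

Suppose instead that moments of any order are free, and only the dates are counted.

**Theorem 3** *For all $\mu>0$ and $T>0$,*
$$\lim_{\varepsilon\to0}\frac{N^*(\varepsilon)}{\log(1/\varepsilon)}=\frac{6T}{\pi^2}.$$
*The limit is the same if only deterministic schedules are allowed.*

*Proof.* This also follows from Propositions 2 and 3. □

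Thus, with $N$ periods, the infimum of the width over all dates and orders is $\exp(-(1+o(1))\pi^2N/(6T))$. In particular, for each fixed $N$ the width is bounded away from zero. Theorem 3 gives the rate at which additional dates remove the effect of lognormal indeterminacy on the price.

### 2.4 A hedging application

The dual variables of a moment problem are positions in contracts that pay powers of the return. Related assets are used by Corcuera, Nualart and Schoutens [4] to complete Lévy markets.

**Proposition 1** *Let $\sigma$ be a deterministic schedule. Suppose that at each date $t_{j-1}$ the claims $X_j,X_j^2,\dots,X_j^{n_j}$ can be bought or sold at their Black–Scholes prices. Then there is a strategy in cash and these claims, with initial capital at most $u_T(\mu,1)+w(\sigma)$, whose final value is at least $(S_N-1)^+$ on every nonnegative price path.*

*Proof.* Put $V_N(s)=(s-1)^+$ and
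$$V_{j-1}(s)=\sup\{\mathbb EV_j(sX):X\in\mathcal M(t_j-t_{j-1},n_j)\}.$$
By induction, $0\le V_j(s)\le s$, and both $V_j$ and $s\mapsto\mathbb EV_j(sX)$ are 1-Lipschitz. Nearly optimal distributions can therefore be chosen to be piecewise constant in $s$. They define feasible models, so $V_0(\mu)\le\overline p(\sigma)\le u_T(\mu,1)+w(\sigma)$.

Lognormal moments lie in the interior of the moment cone. Hence strong duality holds and the dual optimum is attained [13, Theorem XII.2.1]. That is, for each $s$ there is a polynomial $q$ of degree at most $n_j$ with $q(x)\ge V_j(sx)$ for all $x\ge0$ and $\mathbb Eq(R_{t_j-t_{j-1}})=V_{j-1}(s)$. At date $t_{j-1}$, take $s=S_{j-1}$ and buy the claim $q(X_j)$. □

By Theorem 2, about $(\omega^{-2}+\kappa T)\log^2(1/\varepsilon)$ such trades suffice to cover the call on every path, at a premium of at most $\varepsilon$ over its Black–Scholes price.

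## 3 Asymptotically optimal schedules

The following informal account explains the construction. Consider a period of length $v$ and order $2m$ that begins when the time to maturity is $t$. A feasible model can move the price of the call in two ways.

First, it can place probability about $e^{-J(mv)/v}$ on a return close to zero. To reduce this to $e^{-L}$ with $mv=\xi$, we need $v=J(\xi)/L$. This costs $2\xi L^2/J(\xi)^2$ moments per unit of time, which leads to $\kappa$.

Second, near maturity it can make the density of the return oscillate around the strike. If $v=(1-\rho)t$, the effect on the price is about $t\,\theta(\rho)^m$, where
$$\theta(\rho)=\frac{1-\rho}{1+\rho}.$$
Reducing this to $e^{-L}$ for all $t\ge e^{-L}$ costs $L^2/(\log(1/\rho)\log(1/\theta(\rho)))$ moments. The best choice of $\rho$ is given by
$$\log\frac1\rho\cdot\log\frac1{\theta(\rho)}\le\omega^2,\quad\text{with equality at }\rho=\sqrt2-1.\tag{2}$$
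To verify (2), call the two factors $a$ and $b$. Then $\sinh a\,\sinh b=1$. The Cauchy–Schwarz inequality, applied to the power series of $\sinh$, gives $\sinh^2\sqrt{ab}\le1=\sinh^2\omega$.

Now fix $\xi>0$, $\rho\in(0,1)$ and $\theta'\in(\theta(\rho),1)$. For large $L$, define a deterministic schedule $\sigma_L$ as follows. When the time to maturity is $t$, the next period has the length $v$ and the order $2m$ given in the table.

| Stage | Time to maturity | $v$ | $m$ |
|---|---|---|---|
| I | $t>L^{-0.9}$ | $J(\xi)/L$ | $\lceil\xi/v\rceil$ |
| II | $\exp(-L^{0.6})<t\le L^{-0.9}$ | $tL^{-0.2}$ | $\lceil L\rceil$ |
| III | $e^{-L}<t\le\exp(-L^{0.6})$ | $(1-\rho)t$ | $\Big\lceil\frac{L-\log(1/t)}{\log(1/\theta')}+L^{0.75}\Big\rceil$ |
| IV | $t\le e^{-L}$ | $t$ | $\lceil L^{0.75}\rceil$ |

**Proposition 2** *As $L\to\infty$,*
$$M(\sigma_L)\le\Big(\frac{2\xi T}{J(\xi)^2}+\frac1{\log(1/\rho)\log(1/\theta')}+o(1)\Big)L^2,\qquad N(\sigma_L)\le\Big(\frac T{J(\xi)}+\frac1{\log(1/\rho)}+o(1)\Big)L .$$
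*Moreover, $|\mathbb E(S_N-k)^+-u_T(\mu,k)|\le e^{-L+o(L)}$, uniformly over all feasible models and all strikes $k>0$.*

*Proof.* See the Appendix. □

**Proposition 3** *Let $\eta>0$. For all sufficiently large $L$, every schedule with $w(\sigma)\le e^{-L}$, adaptive or not, satisfies*
$$M(\sigma)\ge(\omega^{-2}+\kappa T-\eta)L^2,\qquad N(\sigma)\ge(6T/\pi^2-\eta)L .$$

*Proof.* See the Appendix. □

Proposition 3 gives the lower bounds in Theorems 2 and 3. For the upper bounds, apply Proposition 2 with $L=(1+\eta)\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\eta\to0$. To obtain Theorem 2, take $\xi$ to be a minimizer in (1), take $\rho=\sqrt2-1$, and let $\theta'\downarrow\theta(\rho)$. To obtain Theorem 3, let $\xi\to\infty$ and $\rho\to0$.

## 4 Appendix

Below, $v>0$ is the length of a period, $\tau\ge0$ is the time that remains after it, and $t=\tau+v$. For $X\in\mathcal M(v,n)$, the *one-period error* is
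$$\Delta(s,k)=\mathbb E\,u_\tau(sX,k)-u_t(s,k).$$
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on parameters that have been fixed.

Given a deterministic schedule and a feasible model, put
$$\varepsilon_j=\sup_{k>0}\big|\mathbb E\,u_{T-t_j}(S_j,k)-u_T(\mu,k)\big|.$$
Let $\Delta_j$ be the one-period error of the conditional distribution of $X_j$. Conditioning on $\mathcal F_{j-1}$, as in Lindeberg's replacement argument, gives
$$\varepsilon_0=0,\qquad\varepsilon_j\le\varepsilon_{j-1}+\sup_k\mathbb E|\Delta_j(S_{j-1},k)|.\tag{3}$$
Note that $\mathbb ES_j=\mu$ and $\Delta(0,k)=0$.

We start with an elementary estimate. Let $s>0$ and $d=|k/s-1|$. If $\mathbb EY=1$, then put–call parity gives
$$0\le\mathbb E(sY-k)^+-(s-k)^+\le s\,\mathbb E(|Y-1|-d)^+.$$
If $X\in\mathcal M(v,2m)$ is independent of $R_\tau$, then both $XR_\tau$ and $R_t$ belong to $\mathcal M(t,2m)$. Hence
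$$|\Delta(s,k)|\le s\min\Big\{\sqrt{e^t-1},\ d^{1-2m}\,\mathbb E(R_t-1)^{2m}\Big\}.\tag{4}$$

Sharper estimates use the monic orthogonal polynomials $\pi_m$ of $R=R_v$. These are the Stieltjes–Wigert polynomials [21, §2.7]. Let $0<x_1<\dots<x_m$ be the zeros of $\pi_m$, and put
$$h_m=\mathbb E\,\pi_m(R)^2,\qquad Q=e^v,\qquad P_m=\prod_{i=1}^m(1-e^{-iv}).$$
The *Gauss distribution* is the member of $\mathcal M(v,2m-1)$ that is supported on these zeros [21, §3.4]. It has mean one, so $x_1\le1$.

The function $-\log(1-e^{-y})$ is decreasing, and it is at most $\log(2/y)$ on $(0,1]$. Comparing a sum with an integral therefore gives
$$e^{-J(mv)/v}\le P_m\le\frac6v\,e^{-J(mv)/v}\qquad(v\le1).\tag{5}$$

The next lemma collects classical formulas.

**Lemma 4** *For real $z$,*
$$\mathbb E\big(R^z\pi_m(R)\big)=Q^{z(z-1)/2+m(m-1)/2}\prod_{i=0}^{m-1}(Q^z-Q^i).\tag{6}$$
*Furthermore,*
$$\pi_m(0)=(-1)^mQ^{m(m-1)},\qquad h_m=Q^{2m^2-m}P_m,$$
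$$\sum_{i=1}^m\frac1{x_i}=\sum_{i=0}^{m-1}Q^{-i},\qquad\sum_{i=1}^mx_i=\sum_{i=0}^{m-1}Q^{m-1+i}.$$

*Proof.* Write $\pi_m(x)=\sum_lc_lx^l$. The left side of (6) equals $Q^{z(z-1)/2}\sum_lc_lQ^{l(l-1)/2}(Q^z)^l$. The sum is a polynomial of degree $m$ in $Q^z$. Its leading coefficient is $Q^{m(m-1)/2}$, and by orthogonality it vanishes at $z=0,\dots,m-1$. This proves (6). Setting $z=m$ gives $h_m$. Reading off $c_0$, $c_1$ and $c_{m-1}$ gives the other formulas. □

**Lemma 5** *Let $g$ be a continuous function on $\mathbb R_+$ with $0\le g(x)\le sx$ for some $s>0$. Let $\tau>0$ and $f(r)=\mathbb Eg(rR_\tau)$. If $X\in\mathcal M(v,2m)$ and $0<\varphi\le\pi/2$, then*
$$|\mathbb Ef(X)-\mathbb Ef(R_v)|\le\frac{2e^{\varphi^2/(2\tau)}}{\pi\sin\varphi}\int_0^\infty\frac{f(r)}r\,\frac{h_m}{|\pi_m(re^{\mathrm i\varphi})|^2}\,dr .$$

*Proof.* The formula
$$f(z)=(2\pi\tau)^{-1/2}\int g(e^y)\exp\big(-(y-\log z+\tau/2)^2/(2\tau)\big)\,dy$$
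extends $f$ holomorphically to $\mathbb C\setminus(-\infty,0]$. It also shows that $|f(re^{\mathrm i\psi})|\le e^{\psi^2/(2\tau)}f(r)$, where $f(r)\le sr$.

Let $H$ be the polynomial of degree less than $2m$ that matches $f$ and $f'$ at the zeros of $\pi_m$. For $x>0$, Hermite's remainder formula gives
$$f(x)-H(x)=\frac{\pi_m(x)^2}{2\pi\mathrm i}\oint\frac{f(z)\,dz}{\pi_m(z)^2(z-x)} .$$
Take as contour the boundary of $\{r_0<|z|<r_1,\ |\arg z|<\varphi\}$. The contributions of the two arcs vanish as $r_0\to0$ and $r_1\to\infty$. On the two rays, $|z-x|\ge|z|\sin\varphi$.

It follows that $|f(x)-H(x)|\le I\,\pi_m(x)^2/(2h_m)$, where $I$ is the right side of the inequality in the lemma. By continuity, this also holds at $x=0$. Each of $H$ and $\pi_m^2$ has the same expectation under $X$ as under $R_v$, and the lemma follows. □

**Lemma 6** *If $X\in\mathcal M(v,2m)$, $\tau>0$, $0<\varphi\le\pi/2$ and $0<\alpha\le1$, then*
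$$|\Delta(s,k)|\le\frac2\alpha\,s^\alpha k^{1-\alpha}\,e^{\varphi^2/(2\tau)}(\sin\varphi)^{-2m-1}e^{mv}P_m .$$

*Proof.* Apply Lemma 5 to $g(x)=\min\{sx,k\}=sx-(sx-k)^+$. Then $f(r)\le\min\{sr,k\}\le(sr)^\alpha k^{1-\alpha}$.

For $z=re^{\mathrm i\varphi}$ we have $|z-x_i|\ge\max\{r,x_i\}\sin\varphi$. Since $x_1\le1$,
$$|\pi_m(z)|^2\ge(\sin\varphi)^{2m}\,\pi_m(0)^2\max\{1,r\}^2.$$
By Lemma 4, $h_m/\pi_m(0)^2=e^{mv}P_m$. Finally, $\int_0^\infty r^{\alpha-1}\max\{1,r\}^{-2}dr\le2/\alpha$. □

*Proof of Theorem 1.* Fix $p\in(0,1)$, and take two independent Poisson processes. At the jumps of the first, which has rate $1-p$, the price is multiplied by $0$. At the jumps of the second, which has rate $\lambda=p^3/(1-p)^2$, it is multiplied by $1/p$. Between jumps it grows at the exponential rate $b=1-p-p^2/(1-p)$.

The gross return $X$ over a period of length $v$ satisfies
$$\log\mathbb EX^i=v\big(ib-(1-p)+\lambda(p^{-i}-1)\big).$$
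For $i=1,2,3$ this equals $0$, $v$ and $3v$. By the strong Markov property, the model is feasible for every schedule with orders at most three.

The call price in this model is $\mu-\mathbb E\min\{S_N,1\}$, and it does not depend on the schedule. As $p\to0$ it tends to $(\mu-e^{-T})^+$. If $\mu\le e^{-T}$, this limit is $0$, which is less than $u_T(\mu,1)$. If $\mu>e^{-T}$, then for all small $p$ the price equals $\mu-e^{-(1-p)T}$, which varies with $p$. In both cases we have two fixed feasible models with different prices. This proves the first assertion.

For the second, use $N-1$ equal periods on $[0,T-\delta]$ and one last period of length $\delta$. Apply Lemma 6 with $m=2$, $\alpha=1$ and $\varphi=\pi/2$ to the equal periods, noting that $P_2\le2v^2$. Apply (4) to the last period. By (3),
$$w(\sigma)\le C_\delta/N+2\mu\sqrt{e^\delta-1}.$$
Let $N\to\infty$ and then $\delta\to0$. □

Near maturity, Lemma 6 does not give the right exponential rate. The following lemma does.

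**Lemma 7** *Fix $\rho\in(0,1)$ and $\theta'>\theta(\rho)$. Let $m$ be sufficiently large, let $t\le m^{-3}$, and put $\tau=\rho t$ and $v=(1-\rho)t$. Then, for all $X\in\mathcal M(v,2m)$ and $s,k>0$,*
$$|\Delta(s,k)|\le(\theta')^m\big(s\sqrt t+(s-k)^+\big).$$

*Proof.* All asymptotic statements in this proof are for $m\to\infty$, uniformly in $t\le m^{-3}$. Put $A=s\sqrt t+(s-k)^+$, and write $\theta=\theta(\rho)=e^{-2b}$. We apply Lemma 5 with
$$g(x)=(sx-k)^+,\qquad\varphi=2\sqrt{mv}\,\sinh b.$$
Then $\varphi\to0$ and $\sin\varphi\ge c\sqrt t$. Since $v/\tau=2\theta/(1-\theta)$ and $4\sinh^2b=(1-\theta)^2/\theta$, we have
$$\varphi^2/(2\tau)=m(1-\theta).\tag{7}$$
Also,
$$f(r)/r\le s\,\mathbb E(R_\tau-1)^++(s-k/r)^+\le A\big(1+|r-1|/\sqrt t\big).\tag{8}$$

By Lemma 4,
$$\sum_i\frac{(x_i-1)^2}{x_i}=\sum_i\Big(x_i+\frac1{x_i}-2\Big)\le m(Q^{2m}-1)\le3m^2t=o(1).$$
Hence $|x_i-1|\le3m\sqrt t$ for all $i$. We split the integral in Lemma 5 into two ranges, and write $z=re^{\mathrm i\varphi}$.

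*Range 1: $|r-1|\ge6m\sqrt t$.* Here $|z-x_i|\ge|r-1|/2$. Also $h_m\le Q^{2m^2}m!\,v^m\le2(mt)^m$. Thus
$$h_m/|\pi_m(z)|^2\le2\big(4mt/(r-1)^2\big)^m.$$
By (8), this range contributes at most $CA\sqrt t\,m^2(9m)^{-m}$ to the integral.

*Range 2: $|r-1|<6m\sqrt t$.* Here $\operatorname{Im}z=(1+o(1))\varphi$. We use the conjugation argument of Combes and Thomas [3].

Let $\mathbf J$ be the $m\times m$ Jacobi matrix of $R_v$. It is real, symmetric and tridiagonal, and $\det(z-\mathbf J)=\pi_m(z)$. Its off-diagonal entries are $a_1,\dots,a_{m-1}$, where, for $i\le m$,
$$a_i^2=h_i/h_{i-1}=Q^{4i-3}(1-Q^{-i})\le(1+o(1))\,iv .$$
By Cramer's rule, the $(m,1)$ entry of $(z-\mathbf J)^{-1}$ has modulus $\sqrt{h_{m-1}}/|\pi_m(z)|$.

Put $y=(1-1/m)\operatorname{Im}z$ and $d_i=\operatorname{arsinh}(y/(2a_i))$. Let
$$\mathbf D=\operatorname{diag}\big(1,e^{d_1},\dots,e^{d_1+\dots+d_{m-1}}\big).$$
The skew-symmetric part of $\mathbf{DJD}^{-1}$ has entries $\pm a_i\sinh d_i=\pm y/2$ next to the diagonal and zeros elsewhere. Its norm is therefore at most $y$, and so
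$$\|\mathbf D(z-\mathbf J)^{-1}\mathbf D^{-1}\|\le\frac1{\operatorname{Im}z-y}=\frac m{\operatorname{Im}z}.$$
Taking the $(m,1)$ entry, and using $a_m\le C\operatorname{Im}z$, we get
$$h_m/|\pi_m(z)|^2\le Cm^2e^{-2(d_1+\dots+d_{m-1})}.$$
Comparing the sum with an integral, and integrating by parts, gives
$$\frac1m\sum_{i<m}d_i\ge\int_0^1\operatorname{arsinh}\frac{\sinh b}{\sqrt x}\,dx-o(1)=b+\frac{1-\theta}2-o(1).$$
By (8), this range contributes at most $A\sqrt t\,\theta^me^{-m(1-\theta)+o(m)}$ to the integral.

Adding the two contributions and using (7), we obtain $|\Delta(s,k)|\le A\,\theta^me^{o(m)}$. □

*Proof of Proposition 2.* We first count periods and moments.

- Stage I has at most $TL/J(\xi)$ periods, each of order $2\xi L/J(\xi)+O(1)$.
- Stage II has $O(L^{0.8})$ periods and uses $O(L^{1.8})$ moments.
- In Stage III, the values of $L-\log(1/t)$ form an arithmetic progression in $(0,L]$ with difference $\log(1/\rho)$. So there are at most $L/\log(1/\rho)+1$ periods, and they use at most $L^2/(\log(1/\rho)\log(1/\theta'))+O(L^{1.75})$ moments.
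- Stage IV has one period, of order $O(L^{0.75})$.

This gives the bounds on $M(\sigma_L)$ and $N(\sigma_L)$. It remains to bound $\varepsilon_N$ by means of (3).

*Stages I and II.* In Stage I we have $\tau\ge L^{-0.9}/2$ and $J(mv)/v\ge L$. Lemma 6 with $\alpha=1$ and $\varphi=\pi/2$, together with (5), gives $|\Delta(s,k)|\le se^{-L+o(L)}$.

In Stage II, take $\alpha=1$ and $\varphi^2=\tau L^{0.9}\le1$. We have $\sin\varphi\ge\varphi/2$, $\tau\ge t/2$ and $e^{mv}P_m\le(emv)^m$. Lemma 6 now gives
$$|\Delta(s,k)|\le se^{o(L)}(CL^{-0.1})^m\le se^{-L}.$$
These two stages have $O(L)$ periods, so $\varepsilon_j\le e^{-L+o(L)}$ at the end of Stage II.

*Stages III and IV.* Consider period $j$, and put $S=S_{j-1}$ and $B=e^{\sqrt L}$. Note that $B\sqrt t\to0$ and $L^{0.75}\le m\le CL$. We separate prices according to their distance from the strike.

Suppose first that $|s-k|>Bk\sqrt t$. Then $d\ge B\sqrt t/2$ in (4). With $U=|Z|+1$ we have $|R_t-1|\le\sqrt t\,Ue^{\sqrt tU}$. Since $2m\sqrt t\le1$, it follows that $\mathbb E(R_t-1)^{2m}\le(2m)!\,t^m\,\mathbb Ee^{2U}$. So (4) gives
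$$|\Delta(s,k)|\le Cs(4m/B)^{2m}\le se^{-2L}.$$

Suppose next that $|s-k|\le Bk\sqrt t$. Then $|\Delta(s,k)|\le3\lambda Bk\sqrt t$. Here $\lambda=(\theta')^m$ in Stage III, by Lemma 7, and $\lambda=1$ in Stage IV, by (4).

We bound the probability of this second case with butterfly spreads. Let $k'>0$ and $h=k'\sqrt t$, and put
$$G(s)=u_t(s,k'+h)-2u_t(s,k')+u_t(s,k'-h)=\mathbb E\big(h-|sR_t-k'|\big)^+ .$$
Suppose that $|s-k'|\le h$. For small $t$, the event $|sR_t-k'|\le h/2$ says that $Z$ lies in a subinterval of $[-2,2]$ of length at least $1$. Hence $G(s)\ge ch$.

On the other hand, the density of $\mu R_T$ at $x$ is at most $C/x^2$. Therefore
$$\mathbb EG(S)\le\mathbb E\big(h-|\mu R_T-k'|\big)^++4\varepsilon_{j-1}\le Ct+4\varepsilon_{j-1}.$$
Thus $\mathbb P(|S-k'|\le k'\sqrt t)\le C(t+\varepsilon_{j-1})/(k'\sqrt t)$. Covering by $O(B)$ such intervals, with $k'\ge k/2$, gives
$$\mathbb P\big(|S-k|\le Bk\sqrt t\big)\le\frac{CB(t+\varepsilon_{j-1})}{k\sqrt t}.$$

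Substituting these bounds in (3), we obtain
$$\varepsilon_j\le\varepsilon_{j-1}+C\lambda B^2(t+\varepsilon_{j-1})+\mu e^{-2L}.$$
In Stage III, the choice of $m$ gives $C\lambda B^2\le L^{-2}$ and $C\lambda B^2t\le e^{-L}$ for large $L$. This stage has $O(L)$ periods, so $\varepsilon_{N-1}\le e^{-L+o(L)}$. In Stage IV we have $t\le e^{-L}$ and $B^2=e^{o(L)}$. Hence $\varepsilon_N\le e^{-L+o(L)}$. □

We turn to the lower bounds. The next two lemmas show that the exponential rates in Lemma 6 (with $\varphi=\pi/2$) and Lemma 7 are attained. We rely on two published inequalities.

**Remark 1** (Cartan's estimate [16, Chapter I, Theorem 11].) *Let $f$ be holomorphic on the disc $|z|\le2er$, with $f(0)=1$ and $|f|\le A$ there. Let $0<\eta\le3e/2$. Then*
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log A$$
*for all $|z|\le r$ outside a family of discs whose radii sum to at most $4\eta r$.*

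**Remark 2** (Indritz [11].) *The monic orthogonal polynomials of the standard normal distribution satisfy $|\mathrm{He}_d(\zeta)|\le\sqrt{d!}\,e^{\zeta^2/4}$ for all real $\zeta$.*

**Lemma 8** *Fix $\delta\in(0,T)$ and $K>0$. There are $C,v_0>0$ with the following property. Let $v\le v_0$, $m\ge2$ and $\tau\in[\delta,T]$, and let $X\in\mathcal M(v,2m-1)$ have the Gauss distribution. Then*
$$|\Delta(e^y,1)|\ge P_m\exp\big(-C\log^3(1/v)\big)$$
*for all $y\in[-K,K]$ outside a set of Lebesgue measure at most $v^{10}$.*

*Proof.* Put $F(y)=\Delta(e^y,1)/P_m$. We bound $F$ from above everywhere and from below at one point, and then apply Remark 1.

*Step 1: an upper bound.* Let $m'=\min\{m-1,\lceil v^{-1}\log(1/v)\rceil\}$. Then $X\in\mathcal M(v,2m')$ and $e^{m'v}\le C/v$. We also have $P_{m'}\le CP_m/v$. This is clear if $m'=m-1$, and otherwise it follows from $\sum_{i>m'}e^{-iv}\le1$. Lemma 6, with $\varphi=\pi/2$ and $\alpha\in\{1/4,1\}$, gives
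$$|F(y)|\le Cv^{-2}\min\{e^y,e^{y/4}\}\qquad(y\in\mathbb R).\tag{9}$$

The same bound holds for the function $\widetilde F$ that is defined with $\tau/2$ in place of $\tau$. Moreover, $F(y)=\mathbb E\widetilde F(y+\log R_{\tau/2})$. As in Lemma 5, this Gaussian convolution extends $F$ to an entire function, and
$$|F(z)|\le Cv^{-2}\exp\big(\operatorname{Re}z+(\operatorname{Im}z)^2/\delta\big).\tag{10}$$

*Step 2: a lower bound at one point.* Write $R=R_v$. For $x>0$ we have $\int\min\{xe^y,1\}e^{-y/2}dy=4\sqrt x$. Also $\mathbb E\sqrt{R_\tau}=e^{-\tau/8}$. Hence
$$\int\Delta(e^y,1)e^{-y/2}\,dy=-4e^{-\tau/8}\big(\mathbb E\sqrt X-\mathbb E\sqrt R\big).\tag{11}$$
The identity $\sqrt x=\pi^{-1}\int_0^\infty x(x+a)^{-1}a^{-1/2}da$ gives
$$\mathbb E\sqrt X-\mathbb E\sqrt R=\frac1\pi\int_0^\infty\sqrt a\,G(a)\,da,$$
where
$$G(a)=\mathbb E\frac1{R+a}-\mathbb E\frac1{X+a}=\frac1{\pi_m(-a)^2}\,\mathbb E\frac{\pi_m(R)^2}{R+a}\ge0 .$$
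The second expression for $G$ holds because $\pi_m(X)=0$ and because $(1-\pi_m(x)^2/\pi_m(-a)^2)/(x+a)$ is a polynomial in $x$ of degree $2m-1$.

Put $A_l=\mathbb E(\pi_m(R)^2R^{-l})/\pi_m(0)^2$. Expand one factor $\pi_m(R)$ in powers of $R$, and use orthogonality, (6) and the inequality $\pi_m'(0)/\pi_m(0)<0$. This gives
$$A_1=QP_m,\qquad A_2\le Q^3\prod_{i=2}^{m+1}(1-Q^{-i})\le CP_m/v .$$
For $a\le v$, Lemma 4 gives $|\pi_m(-a)/\pi_m(0)|\le\exp(a\sum_i1/x_i)\le e^2$. By the Cauchy–Schwarz inequality,
$$G(a)\ge e^{-4}\frac{A_1^2}{A_1+aA_2}\ge cP_m\qquad(0<a\le v).$$

Now (11) yields $|\int F(y)e^{-y/2}dy|\ge cv^{3/2}$. By (9), the range $|y|>16\log(1/v)$ contributes only $O(v^2)$ to this integral. So for small $v$ there is a real $y_0$ with $|y_0|\le16\log(1/v)$ and $|F(y_0)|\ge v^{10}$.

*Step 3.* Apply Remark 1 to $f(z)=F(y_0+z)/F(y_0)$, with $r=17\log(1/v)$ and $\eta=v^{11}$. By (10), we may take $\log A\le C\log^2(1/v)$. For small $v$, the disc of radius $r$ about $y_0$ contains $[-K,K]$. The exceptional discs meet the real line in a set of measure at most $8\eta r\le v^{10}$. □

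**Lemma 9** *Fix $\delta>0$, and let $L$ be sufficiently large. Let $1\le n\le L^3$, $0<\rho<1$ and $t\le e^{-\delta L}$, and put $\tau=\rho t$ and $v=(1-\rho)t$. If $y^2\le3t\log L$, then there is $X\in\mathcal M(v,n)$, whose distribution depends measurably on these parameters, such that*
$$|\Delta(e^y,1)|\ge L^{-11}\sqrt t\;\theta(\rho)^{n/2+1}.$$

*Proof.* Let $p\in\{n+1,n+2\}$, and let $D$ denote differentiation. Consider a normal density $\Gamma$ with variance $a\le t$, and let $\zeta$ be its standardized argument. Then $D^d\Gamma=(-1)^da^{-d/2}\mathrm{He}_d(\zeta)\Gamma$. If $d\le p$ and $|b_1|,\dots,|b_d|\le p$, then expanding the product and using Remark 2 gives
$$\prod_{l=1}^d(D+b_l)\,\Gamma=(-1)^da^{-d/2}\big(\mathrm{He}_d(\zeta)+E\big)\Gamma,\qquad|E|\le\big(e^{p^2\sqrt t}-1\big)\sqrt{d!}\,e^{\zeta^2/4}.\tag{12}$$
Here $p^2\sqrt t$ is exponentially small in $L$.

Let $\phi$ be the density of $\log R_v$. Let $\widetilde\phi$ be the normal density with the same mean and half the variance. Put
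$$\psi_p=\frac{(v/2)^{p/2}}{2\sqrt{p!}}\prod_{l=0}^{p-1}(D+l)\,\widetilde\phi .$$
For $\Gamma=\widetilde\phi$ we have $e^{\zeta^2/4}\widetilde\phi=\sqrt2\,\phi$. So (12) and Remark 2 show that $|\psi_p|\le\phi$. Integration by parts gives $\int e^{lx}\psi_p(x)\,dx=0$ for $l=0,\dots,p-1$. Thus $\phi+\psi_p$ is the density of $\log X$ for some $X\in\mathcal M(v,n)$.

We now compute the error of this $X$. Put $V(y)=u_\tau(e^y,1)$, so that $\Delta(e^y,1)=\int V(y+x)\psi_p(x)\,dx$. The function $D(D-1)V$ is the normal density with mean $\tau/2$ and variance $\tau$. Integrating by parts again,
$$|\Delta(e^y,1)|=\frac{(v/2)^{p/2}}{2\sqrt{p!}}\,\Big|\prod_{l=2}^{p-1}(D-l)\,\Gamma(y)\Big| ,$$
where $\Gamma$ is now the normal density with mean $t/2$ and variance $a=\tau+v/2$. Since $v/(2a)=\theta(\rho)$, formula (12) gives
$$|\Delta(e^y,1)|=\theta(\rho)^{p/2}\sqrt a\;\frac{|\mathrm{He}_{p-2}(\zeta)+E|\,e^{-\zeta^2/2}}{2\sqrt{2\pi\,p!}},\qquad\zeta=\frac{y-t/2}{\sqrt a}.\tag{13}$$
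We have $a\ge t/2$, so $\zeta^2\le12\log L+1$. In particular, $|E|/\sqrt{(p-2)!}$ is exponentially small in $L$.

Finally, the function $\mathrm{He}_n^2+n\,\mathrm{He}_{n-1}^2$ has derivative $2n\zeta\,\mathrm{He}_{n-1}^2$, so it is smallest at $\zeta=0$. Since $\mathrm{He}_{2l}(0)^2/(2l)!=\binom{2l}l4^{-l}\ge1/(2l+1)$, we get
$$\frac{\mathrm{He}_n(\zeta)^2}{n!}+\frac{\mathrm{He}_{n-1}(\zeta)^2}{(n-1)!}\ge\frac1{2n}.$$
Hence $|\mathrm{He}_{p-2}(\zeta)|\ge\sqrt{(p-2)!}/(2\sqrt n)$ for at least one of the two values of $p$. Choose the smaller such value. Then (13) is at least $c\,n^{-3/2}L^{-6}\sqrt t\,\theta(\rho)^{n/2+1}$, and the lemma follows. □

To transfer these estimates to an arbitrary schedule $\sigma$, let $S(\cdot)$ be the continuous-time Black–Scholes price on $[0,T]$. Denote its distribution by $\mathbb P$ and its filtration by $(\mathcal G_r)$. Run $\sigma$ along this process. Then $t_j$ and $n_j$ are $\mathcal G_{t_{j-1}}$-measurable.

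**Definition 1** *A* deviation *in period $j$ consists of the following:*

*(i) an event in $\mathcal G_{t_{j-1}}$ on which period $j$ exists;*

*(ii) on that event, $\mathcal G_{t_{j-1}}$-measurable times $a$ and $b$ with $t_{j-1}\le a<b\le t_j$;*

*(iii) a $\mathcal G_a$-measurable choice of a distribution in $\mathcal M(b-a,n_j)$.*

*Its* error *$\Delta$ is $\Delta(S(a),1)$, computed with $v=b-a$ and $\tau=T-b$. Outside the event we set $\Delta=0$.*

**Lemma 10** *Every deviation satisfies $\mathbb E|\Delta|\le w(\sigma)$.*

*Proof.* On the event $\{\Delta>0\}$, replace the return $S(b)/S(a)$ by a draw from the chosen distribution, made with independent randomness. Keep the Black–Scholes returns before $a$ and after $b$, and run $\sigma$ along the new price path.

By the tower property, the first $n_j$ conditional moments of the return over period $j$ are unchanged. The returns over all other periods are conditionally lognormal. So the new model is feasible, and its call price is $u_T(\mu,1)+\mathbb E\Delta^+$. Making the replacement on $\{\Delta<0\}$ instead gives the price $u_T(\mu,1)-\mathbb E(-\Delta)^+$. The two prices differ by $\mathbb E|\Delta|$. □

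*Proof of Proposition 3.* Fix $\delta>0$ with $\delta<\min\{1/4,T/2\}$. Let $L$ be large, and suppose that $w(\sigma)\le e^{-L}$. We may assume that $N(\sigma)\le L^3$, since otherwise both claims hold. For the claim about $M(\sigma)$ we may also assume that $M(\sigma)\le L^3$. The late deviations below are used only for that claim.

We will find one price path on which all of the following deviations have small errors, and then count moments along that path.

*Early deviations.* Let $\lambda_j$ be the length of $[t_{j-1},t_j]\cap[0,T-\delta]$. On the event $\lambda_j\ge L^{-4}$, put
$$\lambda_j'=\min\{\lambda_j,4/L\},\qquad a=t_{j-1}+\delta\lambda_j',\qquad b=t_{j-1}+\lambda_j'.$$
Use the Gauss distribution with $v=(1-\delta)\lambda'_j$ and $m=\lfloor(n_j+3)/2\rfloor$.

*Late deviations.* Label each time $r<T$ by $\ell=\log(1/(T-r))$. In this variable, let $[\ell_j,\ell_j+\nu_j]$ be the part of period $j$ that lies in $[\delta L,(1-2\delta)L]$, with $\nu_j=0$ if there is no such part. On the event $\nu_j\ge L^{-3}$, put
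$$\nu_j'=\min\{\nu_j,3\log L\},\qquad\rho_j=e^{-\nu_j'},\qquad T-a=e^{-\ell_j},\qquad T-b=\rho_je^{-\ell_j}.$$
If $\log^2S(a)\le3(T-a)\log L$, use the distribution given by Lemma 9. Otherwise use the lognormal distribution.

*A good path.* Let $\mathbb P^*$ be the distribution under which $\log S(\cdot)$ is a Brownian bridge from $\log\mu$ to $0$. Under $\mathbb P^*$ the option finishes exactly at the money.

Let $a$ be a stopping time that is bounded away from $T$. The density of $\mathbb P^*$ with respect to $\mathbb P$ on $\mathcal G_a$ is a ratio of two normal transition densities, and it is at most $C(T-a)^{-1/2}$. By Lemma 10, each of our deviations satisfies $\mathbb E^*\big(\sqrt{T-a}\,|\Delta|\big)\le Ce^{-L}$. There are at most $2L^3$ of them. By Markov's inequality, with $\mathbb P^*$-probability $1-O(1/L)$ they all satisfy
$$\sqrt{T-a}\;|\Delta|\le L^4e^{-L}.\tag{14}$$

We need three more properties of the path.

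1. For a suitable constant $K$, we have $\sup_r|\log S(r)|\le K$ with $\mathbb P^*$-probability at least $1/2$.

2. With $\mathbb P^*$-probability $1-o(1)$, we have $\log^2S(T-t)\le3t\log L$ for all $t\in[e^{-L},e^{-\delta L}]$. This follows from the law of the iterated logarithm at the endpoint of the bridge.

3. With $\mathbb P^*$-probability $1-o(1)$, no early deviation has $\log S(a)$ in the exceptional set of Lemma 8. Indeed, that set is determined by $\mathcal G_{t_{j-1}}$. Under $\mathbb P$, the conditional distribution of $\log S(a)$ is normal with variance $\delta\lambda_j'$. So the probability for one period is at most $v^{10}(\delta\lambda'_j)^{-1/2}\le CL^{-9}$. Passing to $\mathbb P^*$ multiplies this by at most $C\delta^{-1/2}$.

These estimates are uniform in $\sigma$. For large $L$ we can therefore fix a path on which (14) and all three properties hold.

*Counting in the early periods.* Suppose that $\lambda_j\ge L^{-4}$. Then $L^{-4}/2\le v\le4/L$. Lemma 8 and (14) give $P_m\le e^{-(1-\delta)L}$. By (5),
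$$J(mv)/v\ge(1-\delta)L .\tag{15}$$
Since $J\le\pi^2/6$, we get $\lambda_j'\le\pi^2/(6(1-\delta)^2L)<4/L$. Hence $\lambda_j'=\lambda_j$.

The numbers $\lambda_j$ sum to $T-\delta$, and each of them is at most $\pi^2/(6(1-\delta)^2L)$. Therefore
$$N(\sigma)\ge\frac6{\pi^2}(1-\delta)^2(T-\delta)L .$$
As $\delta$ can be taken arbitrarily small, this proves the claim about $N(\sigma)$.

Next, the definition of $\kappa$ and (15) give
$$2m\ge\kappa\,J(mv)^2/v\ge\kappa(1-\delta)^2L^2v=\kappa(1-\delta)^3L^2\lambda_j .$$
From $(v/2)^m\le P_m\le e^{-(1-\delta)L}$ we get $m\ge cL/\log L$. Thus $n_j\ge2m-3\ge2(1-\delta)m$.

The periods with $\lambda_j\ge L^{-4}$ and $t_j\le T-\delta$ have total length at least $T-\delta-5/L$. It follows that
$$\sum_{j:\,t_j\le T-\delta}n_j\ge\kappa(1-\delta)^4(T-2\delta)L^2 .\tag{16}$$

*Counting in the late periods.* Suppose that $\nu_j\ge L^{-3}$. Then $\theta(\rho_j)=\tanh(\nu_j'/2)\ge L^{-4}$. Lemma 9 and (14) give $\theta(\rho_j)^{n_j/2}\le L^{19}e^{-(L-\ell_j)}$, so
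$$\frac{n_j}2\log\frac1{\theta(\rho_j)}\ge(1-\delta)L-\ell_j\ge\delta L .\tag{17}$$
If $\nu_j'=3\log L$, then $\log(1/\theta(\rho_j))\le3L^{-3}$, and the left side of (17) is at most $3/2$. This is impossible for large $L$. Hence $\nu_j'=\nu_j$.

By (2), $\nu_j\log(1/\theta(\rho_j))\le\omega^2$. So (17) yields
$$n_j\ge\frac2{\omega^2}\big((1-\delta)L-\ell_j\big)\nu_j\ge\frac2{\omega^2}\int_{\ell_j}^{\ell_j+\nu_j}\big((1-\delta)L-\ell\big)\,d\ell .$$
These intervals of integration cover $[\delta L,(1-2\delta)L]$, except for a set of length at most $1$. The corresponding periods all end after $T-\delta$. Therefore
$$\sum_{j:\,t_j>T-\delta}n_j\ge\frac{1-4\delta}{\omega^2}L^2-O(L).\tag{18}$$

Adding (16) and (18), and taking $\delta$ small, proves the claim about $M(\sigma)$. □

## References

[1] D. Bertsimas and I. Popescu, *On the relation between option and stock prices: a convex optimization approach*, Oper. Res. **50** (2002), 358–374.

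[2] D. J. Brown, R. Ibragimov, and J. Walden, *Bounds for path-dependent options*, Ann. Finance **11** (2015), 433–451.

[3] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. **34** (1973), 251–270.

[4] J. M. Corcuera, D. Nualart, and W. Schoutens, *Completion of a Lévy market by power-jump assets*, Finance Stoch. **9** (2005), 109–127.

[5] A. Cristi, M. Russo, and J. Zhang, *Moment ambiguity and the limits of robust stochastic optimization*, arXiv:2609.31090 (2026).

[6] V. H. de la Peña, R. Ibragimov, and S. Jordan, *Option bounds*, J. Appl. Probab. **41A** (2004), 145–156.

[7] R. DeVore and K. Scherer, *Variable knot, variable degree spline approximation to $x^\beta$*, Quantitative Approximation, Academic Press, 1980, pp. 121–131.

[8] B. Grundy, *Option prices and the underlying asset's return distribution*, J. Finance **46** (1991), 1045–1069.

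[9] W. Gui and I. Babuška, *The h, p and h-p versions of the finite element method in 1 dimension, Part II*, Numer. Math. **49** (1986), 613–657.

[10] C. C. Heyde, *On a property of the lognormal distribution*, J. Roy. Statist. Soc. Ser. B **25** (1963), 392–393.

[11] J. Indritz, *An inequality for Hermite polynomials*, Proc. Amer. Math. Soc. **12** (1961), 981–983.

[12] K. Jansen, J. Haezendonck, and M. J. Goovaerts, *Upper bounds on stop-loss premiums in case of known moments up to the fourth order*, Insurance Math. Econom. **5** (1986), 315–334.

[13] S. Karlin and W. Studden, *Tchebycheff systems: with applications in analysis and statistics*, Interscience, 1966.

[14] S. Kusuoka, *Approximation of expectation of diffusion process and mathematical finance*, Adv. Stud. Pure Math. **31** (2001), 147–165.

[15] J. B. Lasserre, T. Prieto-Rumeau, and M. Zervos, *Pricing a class of exotic options via moments and SDP relaxations*, Math. Finance **16** (2006), 469–494.

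[16] B. Ja. Levin, *Distribution of zeros of entire functions*, revised ed., American Mathematical Society, 1980.

[17] Z. Li and A. Prokhorov, *Improved semi-parametric bounds for tail probability and expected loss: theory and applications*, arXiv:2404.02400 (2024).

[18] A. Lo, *Semi-parametric upper bounds for option prices and expected payoffs*, J. Financ. Econ. **19** (1987), 373–388.

[19] T. Lyons and N. Victoir, *Cubature on Wiener space*, Proc. R. Soc. Lond. A **460** (2004), 169–198.

[20] H. Scarf, *A min-max solution of an inventory problem*, Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, pp. 201–209.

[21] G. Szegő, *Orthogonal polynomials*, 4th ed., American Mathematical Society, 1975.

[22] J. Wesołowski, *A martingale characterization of the Wiener process*, Statist. Probab. Lett. **10** (1990), 213–215.

[23] L. F. Zuluaga, J. Peña, and D. Du, *Extensions of Lo's semiparametric bound for European call options*, working paper, January 2006. See also *Third-order extensions of Lo's semiparametric bound for European call options*, European J. Oper. Res. **198** (2009), 557–570.
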